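# An All-or-Nothing Law for On-Line Ordinal Optimization of Finite Problems with Bounded I.I.D. Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai, Cassandras, and Panayiotou gave conditions under which an on-line algorithm for separable convex resource allocation converges almost surely, and further conditions under which it converges exponentially in the number of iterations. We consider any finite set of allocations, any bounded sample costs, and any known rule specifying what is observed while an allocation is in use. The outcomes are i.i.d., and their unknown law is required only to have a unique optimum. Only two cases occur. Either no on-line algorithm converges almost surely under every such law, or a single algorithm attains, under every such law, the error exponent obtained by evaluating all allocations in every period. Under a nondegeneracy condition, no consistent procedure has a larger exponent. The second case holds exactly when each potentially optimal allocation reveals its cost differences with enough neighbors to certify optimality. Our bounds count observations, not computation. Exponential convergence in total time extends to restarted regenerative systems with bounded costs and light-tailed cycles, provided their sample costs lie in a convex class with such neighborhoods.**

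***Index Terms*—Convergence rate, large deviations, local search, ordinal optimization, partial monitoring, resource allocation.**

## I. Introduction

Cassandras, Dai, and Panayiotou [1] proposed an on-line algorithm that distributes $r$ resources among $N$ users with separable convex costs. It operates one allocation at a time and estimates the effect of transferring a single resource. Building on the exponential convergence of ordinal comparisons [3], the same authors studied its rate in [2]. They obtained almost sure convergence and, for regenerative systems, an error bound exponential in the iteration count $k$. That bound uses a sample path of length $k$ at iteration $k$, so it has the form $e^{-c\sqrt t}$ in the elapsed time $t$. This leaves two basic questions. Which problems can be optimized on line in this manner? How much of the speed of a single comparison is lost in searching for the right comparison to make?

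We study both questions in the following model. Let $\mathcal S$ be a finite set of allocations. In period $t$ an allocation $s_t$ is used, an outcome $\omega_t\in\Omega$ occurs, a cost $\ell(s_t,\omega_t)\in[0,1]$ is incurred, and a signal $\phi(s_t,\omega_t)$ is observed. The functions $\ell$ and $\phi$ are known Borel maps between standard Borel spaces. The outcomes are i.i.d. with unknown law $P$. An *on-line algorithm* chooses $s_t$ from the earlier signals, possibly with independent randomization. The problem is

$$\min_{s\in\mathcal S}L_P(s),\qquad L_P(s)=E_P[\ell(s,\omega)].$$

Let $\mathcal P$ be the set of all laws for which the minimizer $s^*=s^*(P)$ is unique.

Let $\mathcal M\subseteq[0,1]^{\mathcal S}$ be the closed convex hull of the vectors $\ell(\cdot,\omega)$. An allocation is *admissible* if it is the unique minimizer of some $v\in\mathcal M$, and $\mathcal A$ denotes the set of admissible allocations. An observer who evaluates every admissible allocation in every period and selects the best sample mean obtains the error exponent [3], [4]

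$$\Gamma(P)=\min_{u\in\mathcal A\setminus\{s^*\}}\ \sup_{\theta\ge0}\left\{-\ln E_P\,e^{\theta[\ell(s^*,\omega)-\ell(u,\omega)]}\right\}.\tag{1}$$

We call this the *full-information exponent*.

A *neighborhood system* assigns a set $\mathcal N(s)\subseteq\mathcal A\setminus\{s\}$ to each $s\in\mathcal A$. As in local search [5], it is *exact* if $s$ minimizes $v\in\mathcal M$ whenever $v(s)\le v(u)$ for all $u\in\mathcal N(s)$. It is *observable* if $\phi(s,\omega)$ determines $\ell(u,\omega)-\ell(s,\omega)$ for all $u\in\mathcal N(s)$. The decisive condition is:

**(V)** *There is a neighborhood system that is both exact and observable.*

Our main result is a dichotomy. If (V) fails, no on-line algorithm converges almost surely for all $P\in\mathcal P$. If (V) holds, one algorithm attains the exponent $\Gamma(P)$ for all $P\in\mathcal P$, and this is optimal at every nondegenerate $P$. Thus, in this model, whenever almost sure convergence can be guaranteed at all, the search costs nothing in the exponent. The costs need not be separable or convex in $s$. The lower-order term in our bound is polynomial in $\ln|\mathcal S|$ and the neighborhood size.

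The model is that of stochastic partial monitoring, whose finite games have been classified by minimax regret [6]. The closest result we know is due to Karajgikar, Borrero, and Vogiatzis [7]. For finite $\Omega$, they show that the greedy maximum-likelihood rule has bounded expected regret throughout $\mathcal P$ exactly under a "self-determinability" condition. That condition is essentially the finite-outcome form of (V), so we do not claim the condition as new. What we add is that it yields the full-information exponent. The greedy rule can attain an arbitrarily small fraction of that exponent (Example 3). Our result also contrasts with fixed-budget best-arm identification, where in general no algorithm has the best exponent on all instances [8], [9].

Section II presents the algorithm and proves the dichotomy and the optimality of (1). Section III treats regenerative systems.

## II. Convergence of On-Line Optimization at the Full-Information Rate

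We use the following assumptions.

- *A1:* Costs lie in $[0,1]$, no two allocations have the same cost function $\ell(s,\cdot)$, and $|\mathcal A|\ge2$.
- *A2:* The outcomes are i.i.d. with law $P\in\mathcal P$.
- *A3:* No two allocations have $P$-almost surely equal costs, and $P[\ell(u,\omega)<\ell(s^*,\omega)]>0$ for some $u$ attaining the minimum in (1).

Assumption *A3* is needed only to show that (1) cannot be improved. Under *A1*, it holds whenever $\Omega$ is countable and $P$ has full support.

To define the algorithm, suppose that (V) holds and put $D=\max_s|\mathcal N(s)|$. Let $\operatorname{ri}\mathcal M$ be the relative interior of $\mathcal M$. A nonempty set $G\subseteq\mathcal A$ is *coherent* if all its members minimize one vector in $\operatorname{ri}\mathcal M$. Let $\Delta$ be the set of probability vectors on $\mathcal A$ with coherent support. It is a finite union of faces of the simplex, hence compact. Write $\lambda\cdot v=\sum_{s\in\mathcal A}\lambda(s)v(s)$.

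For $v,v'\in\mathcal M$, write $v\equiv_s v'$ if $v(u)-v(s)=v'(u)-v'(s)$ for all $u\in\mathcal N(s)$. For $h\in\mathcal A$, define

$$g_h(\lambda,s,v)=\min\{v'(h)-\lambda\cdot v':\ v'\in\mathcal M,\ v'\equiv_s v\}.\tag{2}$$

This number lies in $[-1,1]$, is at most $v(h)-\lambda\cdot v$, and depends on $v$ only through the differences observed at $s$.

A *test* is a tuple $\tau=(m,b,h,\theta)$, where $m,b\ge1$ are integers, $h\in\mathcal A$, and $\theta\in\{1/m,2/m,\dots,b\}^{\mathcal N(h)}$. It represents the guess that $h$ is optimal and that the $\theta_u$ are the best parameters in (1). Put

$$H_\tau=\ln\left[m(m+1)b(b+1)|\mathcal A|(mb)^D\right],\qquad \epsilon_\tau=\min\left\{\tfrac12,\sqrt{H_\tau/m}\right\}.\tag{3}$$

Each test has a weight $W_\tau$, initially $e^{-H_\tau}$. The initial weights sum to at most one.

Property P4) below supplies constants $a_u^{h,s}\ge0$ with $\sum_{u\in\mathcal N(h)}a_u^{h,s}\ge1$. Given $\tau$, let $c_s=\sum_u a_u^{h,s}/\theta_u\ge1/b$ for $s\in\mathcal A\setminus\{h\}$, and define

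$$\psi_\tau(\lambda)=\frac{\rho(\lambda(h))}{\sum_{s\ne h}\lambda(s)c_s},\qquad \rho(x)=\min\{1,\max\{0,3-4x\}\},\tag{4}$$

with $\psi_\tau(\lambda)=0$ when $\lambda(h)=1$. This function is continuous. Since $\rho(x)\le2(1-x)$ on $[0,1]$, we have $0\le\psi_\tau\le2b$. Set $\sigma_{\tau,k}=\epsilon_\tau k\psi_\tau/(2bm)$ for $k\le m$, and $\sigma_{\tau,k}=0$ for $k>m$. Then $0\le\sigma_{\tau,k}\le1/2$.

Iteration $k=1,2,\dots$ has three steps.

*Step 1.* Let $w_h(\lambda)=\sum W_\tau\sigma_{\tau,k}(\lambda)$, summed over the tests with candidate $h$. The series converges uniformly, so $w_h$ is continuous. Choose $\lambda_k\in\Delta$ satisfying

$$\sum_{h\in\mathcal A}w_h(\lambda)\,g_h(\lambda,s,v)\ge0\quad\text{for all }s\in\operatorname{supp}\lambda,\ v\in\mathcal M.\tag{5}$$

The solutions form a closed set, which is nonempty by P5). Take the lexicographically smallest one. Let $\tilde s_k$ be the first allocation maximizing $\lambda_k(\cdot)$.

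*Step 2.* Operate $\tilde s_k$. Let $\tilde L_k^n\in\mathcal M$ be the average cost vector over the first $n$ periods of this iteration. End the iteration at the first $n\ge k$, if there is one, for which

$$\tilde L_k^n(u)\le\tilde L_k^n(\tilde s_k)\quad\text{for some }u\in\mathcal N(\tilde s_k).\tag{6}$$

*Step 3.* Call the iteration *short* if it ends at $n=k$. In that case only, update every test $\tau=(m,b,h,\theta)$ by

$$W_\tau\leftarrow W_\tau\left[1-\sigma_{\tau,k}(\lambda_k)\,g_h(\lambda_k,\tilde s_k,\tilde L_k^k)\right].\tag{7}$$

The aim is to make nearly all elapsed time count as evidence against every allocation other than the current one. A long iteration does this automatically. Up to its last period it shows that no allocation beats $\tilde s_k$, and at its end it shows that a neighbor matches or beats $\tilde s_k$. A short iteration need not give evidence against any allocation except $\tilde s_k$. Condition (5) makes the short iterations count jointly against all candidates.

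Choosing a fixed point at which no mixture of tests can gain is an idea from approachability and deterministic calibration [10]–[12]. The product update (7) and its logarithmic estimate come from [13]. The main point here is that such a fixed point exists using only the observations at one allocation. We make no claim that Step 1 is computationally efficient, and successive allocations need not be neighbors.

### A. Properties of Exact Neighborhoods

We need five properties. The first uses only *A1*; for the others, fix an exact neighborhood system.

**P1)** *Every $v\in\mathcal M$ has an admissible minimizer. Every $s\in\mathcal A$ is the unique minimizer of some vector in $\operatorname{ri}\mathcal M$.*

*Proof:* By *A1*, no hyperplane $v(s)=v(u)$ with $s\ne u$ contains $\mathcal M$. Vectors with distinct coordinates are therefore dense in $\mathcal M$, and the first claim follows by taking limits. The second holds because $\operatorname{ri}\mathcal M$ is dense in $\mathcal M$. ∎

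**P2)** *If $\{s,u\}$ is coherent and $v\equiv_s v'$, then $v(u)-v(s)=v'(u)-v'(s)$.*

*Proof:* Let $s$ and $u$ minimize $v_0\in\operatorname{ri}\mathcal M$, and put $d=v-v'$. For small $\epsilon>0$, both vectors $v_0\pm\epsilon d$ belong to $\mathcal M$, and $v_0\pm\epsilon d\equiv_s v_0$. By exactness, $s$ minimizes both. Since $v_0(u)=v_0(s)$, this gives $\pm[d(u)-d(s)]\ge0$. ∎

For coherent $G$, let $G^+=\{u\in\mathcal A:G\cup\{u\}\text{ is coherent}\}$. Note that $G\subseteq G^+$.

**P3)** *If $G$ is coherent, $v\in\mathcal M$, and $v(s)\le v(u)$ for all $s\in G$ and $u\in G^+$, then every member of $G$ minimizes $v$.*

*Proof:* Let the members of $G$ minimize $v_0\in\operatorname{ri}\mathcal M$, and put $v_x=(1-x)v_0+xv$. Each $v_x$ is constant on $G$. Fix $s\in G$, and let $x$ be the largest number in $[0,1]$ for which $s$ minimizes $v_x$.

Suppose $x<1$, so that $v_x\in\operatorname{ri}\mathcal M$. By P1), some $u\in\mathcal A$ satisfies $v_y(u)<v_y(s)$ along a sequence $y\downarrow x$. Then $v_x(u)=v_x(s)$, so $u\in G^+$. By linearity $v(u)<v(s)$, contrary to the hypothesis. ∎

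**P4)** *For distinct $h,s\in\mathcal A$ there are numbers $a_u^{h,s}\ge0$, $u\in\mathcal N(h)$, with sum at least one, such that*

$$v(h)-v(s)\le\sum_{u\in\mathcal N(h)}a_u^{h,s}[v(h)-v(u)]\quad\text{for all }v\in\mathcal M.\tag{8}$$

*Proof:* We first show that no $v\in\mathcal M$ satisfies $v(u)>\max\{v(h),v(s)\}$ for all $u\in\mathcal N(h)$. For such a $v$, exactness would give $v(h)\le v(s)$. Move along the segment from $v$ to a vector whose unique minimizer is $s$. Along the way, every $u\in\mathcal N(h)$ remains strictly more costly than $s$. Just beyond the point at which $h$ and $s$ tie, $h$ is therefore better than all its neighbors but worse than $s$. This contradicts exactness.

Hence the convex set of vectors $(v(u)-v(h),\,v(u)-v(s))_{u\in\mathcal N(h)}$, $v\in\mathcal M$, misses the open positive orthant. By separation there are $p_u,q_u\ge0$, not all zero, with

$$\sum_u p_u[v(u)-v(h)]+\sum_u q_u[v(u)-v(s)]\le0\quad\text{on }\mathcal M.$$

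Since $h$ is admissible, the $q_u$ cannot all vanish. Normalize so that $\sum_u q_u=1$, and take $a_u^{h,s}=p_u+q_u$. ∎

**P5)** *For any continuous functions $w_h:\Delta\to[0,\infty)$, $h\in\mathcal A$, some $\lambda\in\Delta$ satisfies (5).*

*Proof:* Suppose not. At each $\lambda$, choose $s$ and $v$ violating (5), and take a minimizing vector in (2) for each $h$. By continuity and compactness, we obtain a finite relatively open cover $\{U_j\}$ of $\Delta$, allocations $s^j$, and vectors $v_j^h\in\mathcal M$ such that:

- $v_j^h\equiv_{s^j}v_j^{h'}$ for all $h,h'\in\mathcal A$;
- every $\mu\in U_j$ satisfies $\mu(s^j)>0$ and $\sum_h w_h(\mu)[v_j^h(h)-\mu\cdot v_j^h]<0$.

Let $\{\beta_j\}$ be a continuous partition of unity subordinate to this cover, and put $V_\mu^h=\sum_j\beta_j(\mu)v_j^h\in\mathcal M$. Then

$$\sum_h w_h(\mu)\left[V_\mu^h(h)-\mu\cdot V_\mu^h\right]<0\quad\text{for every }\mu\in\Delta.\tag{9}$$

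Fix $h_0\in\mathcal A$. Extend $\mu\mapsto V_\mu^{h_0}$ to a continuous map from the whole simplex on $\mathcal A$ into $\mathcal M$, using Tietze's theorem followed by projection onto $\mathcal M$. Fix $v_0\in\operatorname{ri}\mathcal M$ and $\epsilon\in(0,1)$. Associate with $\mu$ the set of probability vectors supported on the admissible minimizers of

$$(1-\epsilon)V_\mu^{h_0}+\epsilon v_0.$$

This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $\mu^\epsilon$. The displayed vector lies in $\operatorname{ri}\mathcal M$, and thus $\mu^\epsilon\in\Delta$. Let $\mu\in\Delta$ be a limit point as $\epsilon\downarrow0$, and let $G$ be its support. Every member of $G$ minimizes $V_\mu^{h_0}$.

If $\beta_j(\mu)>0$, then $s^j\in G$, so $\{s^j,u\}$ is coherent for each $u\in G^+$. By P2), the differences between the coordinates of $v_j^h$ on $G^+$ do not depend on $h$. The same is then true of $V_\mu^h$. By P3), every member of $G$ minimizes $V_\mu^h$ for every $h$. Each term in (9) is therefore nonnegative, a contradiction. ∎

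### B. Main Convergence Result

The first lemma holds for every sequence of observations. Given a test $\tau=(m,b,h,\theta)$, define

$$Z_k(n)=\max_{u\in\mathcal N(h)}\theta_u\,n\,[\tilde L_k^n(h)-\tilde L_k^n(u)],\qquad Z_k(0)=0.$$

**Lemma 2.1:** Let $t\ge1$, $m=\lceil\sqrt{2t}\,\rceil$, and let $\tau=(m,b,h,\theta)$ be a test with this value of $m$. If $s_t\ne h$, there are integers $n_1,\dots,n_m\ge0$ such that

$$t-2m\le\sum_{k=1}^m n_k\le t,\qquad \sum_{k=1}^m Z_k(n_k)\ge-4b\,m^{3/2}\sqrt{H_\tau}.\tag{10}$$

*Proof:* Let period $t$ belong to iteration $K$. Since iteration $k$ lasts at least $k$ periods, $K(K-1)/2<t$, and hence $K\le m$. By (8),

$$n[\tilde L_k^n(h)-\tilde L_k^n(s)]\le c_sZ_k(n),\qquad s\in\mathcal A\setminus\{h\}.\tag{11}$$

*Short iterations.* For each short iteration $k<K$, take $n_k=k$ and put

$$x_k=\frac{k\,\psi_\tau(\lambda_k)\,g_h(\lambda_k,\tilde s_k,\tilde L_k^k)}{2bm}\in[-1,1].$$

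By (2), (4), and (11),

$$2bm\,x_k\le\psi_\tau(\lambda_k)\sum_{s\ne h}\lambda_k(s)\,k\,[\tilde L_k^k(h)-\tilde L_k^k(s)]\le\rho(\lambda_k(h))\,Z_k(k).$$

If $\rho(\lambda_k(h))<1$, then $\lambda_k(h)>1/2$. In that case $\tilde s_k=h$, and (6) gives $Z_k(k)\ge0$. Thus $Z_k(k)\ge2bm\,x_k$ in all cases.

The weights stay positive, and by (5) their sum never increases. Consequently

$$e^{-H_\tau}\prod_k(1-\epsilon_\tau x_k)\le1,$$

where $k$ ranges over the short iterations before $K$. The inequality $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$ gives

$$\sum_k x_k\ge-H_\tau/\epsilon_\tau-\epsilon_\tau m.$$

If $H_\tau\le m/4$, the right side equals $-2\sqrt{mH_\tau}$. Otherwise we have directly $\sum_kx_k\ge-m\ge-2\sqrt{mH_\tau}$. The short iterations therefore contribute at least $-4bm^{3/2}\sqrt{H_\tau}$ to the second sum in (10).

*Other iterations.* Suppose $\tilde s_k\ne h$ and (6) fails at $n$. By exactness, $\tilde s_k$ minimizes $\tilde L_k^n$, so (11) gives $Z_k(n)\ge0$.

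Let iteration $k<K$ have length $n>k$. If $\tilde s_k\ne h$, take $n_k=n-1$ and apply this observation. If $\tilde s_k=h$, take $n_k=n$ and use (6). Either way, $Z_k(n_k)\ge0$.

Finally, let $n$ be the number of periods of iteration $K$ that precede $t$. Take $n_K=n$ if $n\ge K$, and $n_K=0$ otherwise. Since $\tilde s_K=s_t\ne h$, again $Z_K(n_K)\ge0$. Set $n_k=0$ for $k>K$. At most $2(K-1)$ of the first $t-1$ periods have been omitted, which proves (10). ∎

**Lemma 2.2:** Suppose the sequences $\{\tilde L_k^n\}_{n\ge1}$, $k=1,2,\dots$, are independent copies of an $\mathcal M$-valued process $\{\tilde L^n\}$. Let $h\in\mathcal A$, $\gamma\ge0$, $C\ge1$, and let $b\ge1$ be an integer. Suppose that each $u\in\mathcal N(h)$ has a parameter $\vartheta_u\in[0,b]$ with

$$E\,e^{\vartheta_un[\tilde L^n(h)-\tilde L^n(u)]}\le Ce^{-\gamma n}\quad\text{for all }n\ge1.\tag{12}$$

Then, with $m=\lceil\sqrt{2t}\,\rceil$ and $H_\tau$ as in (3),

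$$\ln P[s_t\ne h]\le-\gamma t+4b\,m^{3/2}\sqrt{H_\tau}+m\left[2\gamma+1+\ln(CDm^2)\right].\tag{13}$$

*Proof:* Choose $\tau=(m,b,h,\theta)$ with $|\theta_u-\vartheta_u|\le1/m$. Cost differences lie in $[-1,1]$, so

$$E\,e^{Z_k(n)}\le CD\,e^{-\gamma n+n/m}.$$

Fix a deterministic vector $(n_1,\dots,n_m)$ satisfying the first condition in (10). By independence and Markov's inequality, the second condition has probability at most

$$(CD)^m\exp\left\{4bm^{3/2}\sqrt{H_\tau}-\gamma(t-2m)+t/m\right\}.$$

There are at most $(t+1)^m\le m^{2m}$ such vectors, and $t/m\le m$. Lemma 2.1 and a union bound give (13). ∎

Let $\Gamma_b(P)$ be defined by (1) with $\theta$ restricted to $[0,b]$. Then $0\le\Gamma_b(P)\le b$, and $\Gamma_b(P)\uparrow\Gamma(P)$ as $b\to\infty$.

**Theorem 1:** Under *A1* and *A2*, the following are equivalent.

a) Some on-line algorithm satisfies $s_t\to s^*(P)$ almost surely for every $P\in\mathcal P$.

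b) Condition (V) holds.

c) Some on-line algorithm satisfies, for every $P\in\mathcal P$,

$$\liminf_{t\to\infty}-\frac1t\ln P[s_t\ne s^*]\ge\Gamma(P).$$

Moreover, there is an absolute constant $C_0$ such that, under (V), the algorithm (5)–(7) satisfies

$$P[s_t\ne s^*]\le\exp\left\{-\Gamma_b(P)\,t+C_0\,b\,t^{3/4}\sqrt{\ln|\mathcal S|+D\ln(2bt)}\right\}\tag{14}$$

for all $P\in\mathcal P$ and all integers $t,b\ge1$.

*Proof:* *b) implies c).* Drawing the outcomes of each iteration from a separate i.i.d. stream does not change the law of $\{s_t\}$. Lemma 2.2 therefore applies with $h=s^*$, $C=1$, and $\gamma=\Gamma_b(P)$. We have

$$m\le3\sqrt t,\qquad \gamma\le b,\qquad H_\tau\le5[\ln|\mathcal S|+D\ln(2bt)].$$

Thus (13) yields (14). Letting $t\to\infty$ and then $b\to\infty$ proves c).

*c) implies a).* Let $\delta\in(0,1]$ be the gap between the two smallest values of $L_P$. Hoeffding's lemma with $\theta=\delta$ gives

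$$\Gamma(P)\ge\Gamma_1(P)\ge\delta^2/2.\tag{15}$$

The error probabilities are summable, and the Borel–Cantelli lemma applies.

*a) implies b).* We use an incomplete-learning argument of the classical kind [14]. Suppose (V) fails. Let $\mathcal N$ be the largest observable neighborhood system. It is not exact, so there are $s\in\mathcal A$ and $v\in\mathcal M$ such that $v(s)\le v(u)$ on $\mathcal N(s)$, although $s$ does not minimize $v$.

Take $v_0\in\operatorname{ri}\mathcal M$ with unique minimizer $s$. On the segment from $v_0$ to $v$, let $v_1$ be the first point at which another admissible allocation $u$ ties with $s$. By P1), this occurs before the endpoint $v$. Hence $v_1\in\operatorname{ri}\mathcal M$ and $u\notin\mathcal N(s)$. There are consequently outcomes $\omega,\omega'$ such that

$$\phi(s,\omega)=\phi(s,\omega'),\qquad d(u)<d(s),\quad\text{where }d=\ell(\cdot,\omega)-\ell(\cdot,\omega').$$

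For small $\epsilon>0$ we can write

$$v_1=(1-3\epsilon)z_1+\epsilon\,\ell(\cdot,\omega)+2\epsilon\,\ell(\cdot,\omega'),\qquad z_1\in\operatorname{ri}\mathcal M.$$

A convex set and its closure have the same relative interior. Each $z\in\operatorname{ri}\mathcal M$ is therefore the mean cost vector of a finitely supported law $R_z$. With $\delta_\omega$ denoting a point mass, define

$$P_z=(1-3\epsilon)R_z+\epsilon\delta_\omega+2\epsilon\delta_{\omega'},\qquad Q_z=(1-3\epsilon)R_z+2\epsilon\delta_\omega+\epsilon\delta_{\omega'}.$$

Since $L_{Q_z}=L_{P_z}+\epsilon d$, allocation $u$ is strictly better than $s$ under $Q_z$ for all $z$ near $z_1$. The set of $z$ for which $s$ uniquely minimizes $L_{P_z}$ is relatively open and has $z_1$ in its closure. Choose such a $z$ near $z_1$, outside the finitely many proper affine subspaces on which two coordinates of $L_{Q_z}$ agree. Then $P_z,Q_z\in\mathcal P$ and $s^*(P_z)=s\ne s^*(Q_z)$.

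Suppose an algorithm converges almost surely under $P_z$. For some $t_0$, the event $F=\{s_t=s\text{ for all }t>t_0\}$ then has positive probability. This event is determined by the algorithm's randomization, the outcomes $\omega_1,\dots,\omega_{t_0}$, and the sequence $\{\phi(s,\omega_t)\}_{t>t_0}$. The laws $P_z$ and $Q_z$ have the same finite support and give the same law to $\phi(s,\cdot)$. The two joint laws of these variables are thus mutually absolutely continuous. Hence $F$ also has positive probability under $Q_z$, where $s$ is not optimal, and a) fails. ∎

By (14) and (15), the error is at most $e^{-\delta^2t/4}$ once $t$ exceeds a polynomial in $D$, $\ln|\mathcal S|$, and $1/\delta$. The algorithm does not need to know $P$, $\delta$, or the horizon.

A standard change of measure [15] shows that the exponent cannot be improved, even by observing the outcomes themselves.

**Theorem 2:** Assume *A1* and *A2*. Consider any procedure that observes $\omega_1,\dots,\omega_t$ and returns $\hat s_t$, with $\hat s_t\to s^*(Q)$ in probability for every $Q\in\mathcal P$. If $P$ satisfies *A3*, then

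$$\limsup_{t\to\infty}-\frac1t\ln P[\hat s_t\ne s^*]\le\Gamma(P).$$

In particular, under (V) and *A1–A3*, the algorithm (5)–(7) has exponent exactly $\Gamma(P)$.

*Proof:* Take $u$ as in *A3*. Put $Y=\ell(s^*,\omega)-\ell(u,\omega)$ and $\Lambda(\theta)=\ln E_Pe^{\theta Y}$. Since $E_PY<0$ and $P[Y>0]>0$, the function $\Lambda$ is strictly convex and has a minimizer $\theta^*>0$, with $\Lambda(\theta^*)=-\Gamma(P)$.

For $\theta>\theta^*$, let $dQ_\theta/dP=e^{\theta Y-\Lambda(\theta)}$. Under $Q_\theta$, allocation $u$ is strictly better than $s^*$. The relative entropy satisfies

$$\mathrm{KL}(Q_\theta\|P)=\theta\Lambda'(\theta)-\Lambda(\theta)\longrightarrow\Gamma(P)\quad\text{as }\theta\downarrow\theta^*.$$

It remains to remove ties. The laws with bounded density relative to $P$ form a convex set. By *A3*, each pair of allocations has unequal mean costs under some member of this set. Some member $R$ therefore has all mean costs distinct. Mixing $Q_\theta$ with a small amount of $R$ gives $Q\in\mathcal P$ with $s^*(Q)\ne s^*(P)$ and with $\mathrm{KL}(Q\|P)$ arbitrarily close to $\Gamma(P)$.

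For $F_t=\{\hat s_t\ne s^*(P)\}$, the data-processing inequality gives

$$t\,\mathrm{KL}(Q\|P)\ge Q[F_t]\ln\frac1{P[F_t]}-\ln2.$$

Since $Q[F_t]\to1$, the result follows. ∎

### C. Examples

*Example 1 (coupled costs).* Let $\mathcal S$ consist of the allocations $(n_1,\dots,n_N)$ with $n_i\ge1$ and $\sum_in_i=r$, where $r>N\ge2$. Fix a family $\mathcal T$ of groups of users that contains all singletons and in which any two groups are nested or disjoint. Let $\Omega$ consist of all cost functions from $\mathcal S$ to $[0,1]$ of the form

$$\sum_{T\in\mathcal T}f_T\Big(\sum_{i\in T}n_i\Big),\qquad f_T\text{ convex}.$$

This is a convex class of M-convex functions. For such functions, an allocation is optimal whenever no single transfer improves it [16, Ch. 6]. Every allocation is admissible. If the cost changes due to single transfers are observed, then (V) holds, with $D\le N(N-1)$ and $\ln|\mathcal S|\le N\ln r$.

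Singleton groups give the cost structure of [1], [2]. Our hypotheses differ from those of [2], which requires convexity only in expectation and permits multiple optima.

*Example 2 (one bit changes the case).* On the same set $\mathcal S$, let user $i$ have demand $d_i\in\{0,\dots,r\}$, and let the cost be $(Nr)^{-1}\sum_i(d_i-n_i)^+$. Every allocation is admissible.

Suppose only the quantities served, $\min\{d_i,n_i\}$, are observed. Any other allocation gives more to some user $i$. Changing $d_i$ from $n_i$ to $n_i+1$ then alters the cost difference but not the signal. No neighbor is observable, so no algorithm converges almost surely throughout $\mathcal P$.

If each user also reports whether $d_i>n_i$, single transfers become observable and the full-information exponent is attained. The value of this indicator for regret in the newsvendor problem was shown in [17].

*Example 3 (the greedy rule can be much slower).* Let $\mathcal S=\{1,2,3\}$ and $J\ge5$. Three outcomes $\omega^1,\omega^2,\omega^3$ have cost vectors

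$$(2,1,0),\qquad(0,1,2),\qquad(0,1,J+1),$$

each divided by $J+1$. Allocations 2 and 3 reveal the outcome. Allocation 1 reveals only whether it is $\omega^1$. The costs are convex in $s$, and adjacent allocations give (V).

Take $P=(1-1/J-q,\ 1/J,\ q)$ with small $q>0$. Then $s^*=3$, and (1) gives $\liminf_{q\downarrow0}\Gamma(P)\ge\frac12\ln(J/4)$.

Consider the rule that always uses an allocation optimal for the maximum-likelihood estimate of $P$. Let the outcomes be $\omega^1,\omega^3,\omega^3$, then $j=\lceil t/J\rceil$ copies of $\omega^2$, and then $\omega^1$ through period $t-1$. The rule uses allocation 3 in period 2 and identifies $\omega^3$. It uses allocation 1 during all the copies of $\omega^2$, and its estimate attributes them to $\omega^3$. Since $Jj\ge t$, it still prefers allocation 2 to allocation 3 in period $t$.

This sequence has probability at least $q^2J^{-j}(1-1/J-q)^t$. The exponent of the rule is therefore at most

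$$\frac{\ln J}{J}-\ln(1-1/J-q).$$

For large $J$ and sufficiently small $q$, this is an arbitrarily small fraction of $\Gamma(P)$.

## III. Convergence for Regenerative Systems

The algorithm and Lemmas 2.1 and 2.2 use only the set $\mathcal M$, its exact neighborhoods, and the differences of the running averages. We may therefore replace the i.i.d. model by the following assumption.

- *A4:* $\mathcal M\subseteq[0,1]^{\mathcal S}$ is a known compact convex set on which no two coordinates are identical. It has $|\mathcal A|\ge2$ and an exact neighborhood system. Each iteration starts a new, independent copy of an $\mathcal M$-valued process $\{\tilde L^n\}$. While $s$ is in use, the differences $\tilde L^n(u)-\tilde L^n(s)$, $u\in\mathcal N(s)$, are observed.

Only the running averages must lie in $\mathcal M$. The cost vectors of individual periods need not.

**Definition 3.1:** A process $\{X_j\}_{j\ge1}$ is *regenerative* if its path splits into an initial segment of length $T_0\ge0$ and cycles of lengths $T_1,T_2,\ldots\ge1$, where all these pieces are independent and the cycles are identically distributed.

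**Lemma 3.1:** Let $\tilde L^n(s)=n^{-1}\sum_{j=1}^n\ell(s,X_j)$, where $\ell$ is bounded and $\{X_j\}$ is regenerative. Suppose $Ee^{\kappa T_0}$ and $Ee^{\kappa T_1}$ are finite for some $\kappa>0$. If $h$ has strictly smaller long-run average cost than $u$, then (12) holds for this pair with some $\vartheta_u>0$, $\gamma>0$, and $C<\infty$.

*Proof:* Let $B$ bound $|\ell(h,\cdot)-\ell(u,\cdot)|$, and let $Y_i$ be the sum of $\ell(h,X_j)-\ell(u,X_j)$ over cycle $i$. The renewal-reward theorem gives $EY_1<0$. Choose $\vartheta>0$ and then $\gamma>0$ small enough that

$$\vartheta B+\gamma\le\kappa,\qquad q=E\,e^{\vartheta Y_1+\gamma T_1}<1.$$

If period $n$ belongs to cycle $j+1$, then

$$\vartheta n[\tilde L^n(h)-\tilde L^n(u)]+\gamma n\le\kappa T_0+\sum_{i=1}^j(\vartheta Y_i+\gamma T_i)+\kappa T_{j+1}.$$

The same bound holds with $j=0$ when $n\le T_0$. Exponentiate, sum over $j\ge0$, and use independence. This gives (12) with $C=Ee^{\kappa T_0}\,Ee^{\kappa T_1}/(1-q)$. ∎

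**Theorem 3:** Assume *A4*, and suppose $\tilde L^n$ converges almost surely to a deterministic vector with unique minimizer $s^*$. Define

$$\Lambda_u(\theta)=\limsup_{n\to\infty}\frac1n\ln E\,e^{\theta n[\tilde L^n(s^*)-\tilde L^n(u)]},\qquad \alpha^*=\min_{u\in\mathcal N(s^*)}\ \sup_{\theta\ge0}\{-\Lambda_u(\theta)\}.$$

Then the algorithm (5)–(7) satisfies

$$\liminf_{t\to\infty}-\frac1t\ln P[s_t\ne s^*]\ge\alpha^*.\tag{16}$$

If $\tilde L^n$ is a regenerative time average satisfying the boundedness and moment conditions of Lemma 3.1, then $\alpha^*>0$ and $s_t\to s^*$ almost surely.

*Proof:* The limit vector belongs to $\mathcal M$, so $s^*\in\mathcal A$. Inequality (16) is trivial if $\alpha^*=0$. Otherwise fix $\gamma\in(0,\alpha^*)$. Each $u\in\mathcal N(s^*)$ has a parameter $\vartheta_u\ge0$ with $\Lambda_u(\vartheta_u)<-\gamma$. Hence (12) holds for some finite $b$ and $C$. In (13), all terms other than $-\gamma t$ are $o(t)$. Letting $\gamma\uparrow\alpha^*$ proves (16). The last assertion follows from Lemma 3.1 and the Borel–Cantelli lemma. ∎

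The number $\alpha^*$ is the Chernoff exponent of the hardest single comparison between $s^*$ and a neighbor. In (16), $t$ counts all observation time, including the time spent searching for $s^*$.
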